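# Deterministic Calibration and Nash Equilibrium by Counting Cards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kakade and Foster that a deterministic forecaster can be weakly calibrated, and that best responses to its rounded forecasts approach the convex hull of the approximate Nash equilibria. Our forecaster keeps a deck of cards at each vertex of a triangulation and applies Sperner's lemma to the top cards. Its analysis needs no potential function, no Hilbert space and no continuous fixed point theorem. Convergence to equilibrium then follows from a single identity.

**Keywords.** Calibration, Nash equilibria, Sperner's lemma, learning in games

## 1 Introduction

Why should a forecaster who hides nothing be able to pass a statistical test against an adversary? For ordinary calibration this is impossible (Oakes [1985], Dawid [1985]), although private randomization makes it possible (Foster and Vohra [1998]). Kakade and Foster [2004] proved that randomization is unnecessary when the tests are Lipschitz functions of the forecast. They also proved that players who share such a forecast are led to Nash equilibria.

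Their construction of the forecaster has since been streamlined. For an arbitrary finite set of outcomes, the simplest proofs we know are by defensive forecasting (Vovk et al. [2005], Vovk [2007]; see also Perdomo and Recht [2025]) and by forecast hedging (Foster and Hart [2021]). Both follow the same four steps:

1. Encode a rich family of tests in a kernel or a continuous binning.
2. Deduce from a continuous fixed point theorem that some forecast makes the next error point away from the accumulated error.
3. Bound the growth of a quadratic potential.
4. Approximate an arbitrary test by the encoded ones.

In this paper we replace these steps with a counting argument. We prove both of the main theorems of Kakade and Foster in full, including the uniformity over outcome sequences. The two parts of the argument are as follows.

**Calibration from Decks of Cards.** Take the problem of forecasting rain (R) or dry weather (D). At each of four possible forecasts, place a deck of cards containing that proportion of rain, written here with the top card first:

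| Forecast | 0 | 1/3 | 2/3 | 1 |
|---|---|---|---|---|
| Deck | D | R D D | R R D | R |

The leftmost deck always shows D and the rightmost always shows R, so two neighboring decks disagree. Announce either of those two forecasts. Whatever the weather does, one of the two decks has called it correctly. Credit the day to that deck and move its top card to the bottom.

The days credited to 1/3 now read R, D, D, R, D, D, ..., *no matter how the weather is chosen*. The adversary can influence which deck is credited, but not the sequence of outcomes that a deck receives. So each deck is perfectly calibrated after every full pass, and the announced forecast is always within one grid step of the credited deck. With more outcomes, Sperner's lemma supplies a small simplex whose corners show every outcome, and nothing else changes.

The closest earlier work is the forecaster of Arunachaleswaran et al. [2024] for two outcomes, which builds on Foster [1999] and Gupta and Ramdas [2022]. It finds adjacent grid points whose accumulated biases have opposite signs, and assigns the round to one of them after seeing the outcome. We take the idea of assigning a round after the fact from that work. What we add is the decks, which remove the need to track biases, and the observation that their top cards form a Sperner labeling for any number of outcomes.[^1]

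**Nash Convergence from One Identity.** Let $\pi(f)$ be the distribution of play when the forecast is $f$. As in Kakade and Foster [2004], the goal is to show that most forecasts are nearly fixed by $\pi$. Their proof works locally, with shrinking balls around each forecast followed by a finite subcover. Related results appear in Hazan and Kakade [2012] and Foster and Hart [2018, 2021]. We test the forecasts against the residual $\pi(f)-f$ itself, a familiar least squares device. This bounds the average squared residual at once, with no localization.

Beyond elementary facts about triangulations and compactness, the only result used without proof is the strong law for bounded martingale differences. In particular, we include the proof of Sperner's lemma.

## 2 Calibration Without Randomization

The outcomes form a set $\Omega=\{1,\dots,m\}$. We assume $m\ge2$, as the case $m=1$ is trivial. Let $\Delta\subset\mathbb R^m$ be the simplex of distributions on $\Omega$. We write $p[k]$ for the $k$-th coordinate of $p$, $|\cdot|$ for the $l_1$ norm and $\|\cdot\|$ for the Euclidean norm. Note that $|p-q|\le2$ on $\Delta$.

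An outcome is identified with the corresponding unit vector, and $X=(X_1,X_2,\dots)$ denotes a sequence of outcomes. A *deterministic forecasting rule* $F$ produces the forecasts $f_t=F(X_1,\dots,X_{t-1})\in\Delta$.

### 2.1 Weak Calibration

Let $W$ be the set of *Lipschitz test functions*, that is, maps $w:\Delta\to[0,1]$ satisfying $|w(p)-w(q)|\le\lambda|p-q|$ for some finite $\lambda$. The calibration error on $w$ is the vector

$$\mu_T(w,X,F)=\frac1T\sum_{t=1}^T w(f_t)(X_t-f_t).$$

The rule $F$ is *weakly calibrated* if this tends to $0$ for every $w\in W$ and every $X$. It is *uniformly, weakly calibrated* if $\sup_X|\mu_T(w,X,F)|\to0$ for every $w\in W$.

**Theorem 1.** *(Deterministic Calibration; Kakade and Foster [2004]) For every finite outcome space, some deterministic rule is uniformly, weakly calibrated.*

We construct the rule in Section 4.

### 2.2 Triangulations and Randomized Rounding

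A *triangulation* divides $\Delta$ into finitely many simplices with $m$ corners each, called *cells*, any two of which are disjoint or meet in a common face. Its *mesh* is the largest $l_1$ diameter of a cell.

Let $V$ be the vertex set of a triangulation. A point $p$ is a unique convex combination of the corners of a cell containing it. Let $w_v(p)$ be the weight of $v$ in this combination, with weight $0$ for all other vertices. The weights do not depend on the choice of cell. The random vertex $\mathrm{Round}_V(p)$ equals $v$ with probability $w_v(p)$.

Each $w_v$ is continuous on the convex set $\Delta$ and affine on each of finitely many cells. Hence it is Lipschitz.

## 3 Learning from a Public Forecast

Fix a game with $n$ players, finite action sets $\mathcal A_i$, and payoffs $u_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. The outcome space is now $\Omega=\mathcal A$. For $f\in\Delta$, let $f_{-i}$ be its marginal on the actions of the players other than $i$.

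We call $f$ an *$\epsilon$-Nash equilibrium* if it is a product distribution and, for each $i$, every action of $i$ with positive probability earns within $\epsilon$ of the best expected payoff against $f_{-i}$. These distributions form the set $NE_\epsilon$. For $Q\subset\Delta$, we write $\mathrm{Convex}(Q)$ for its convex hull and put $d(p,Q)=\inf_{q\in Q}|p-q|$.

### 3.1 The Learning Process

Let $F$ be *any* weakly calibrated deterministic rule, and fix any triangulation with vertex set $V$ and mesh at most $\epsilon$. For each player $i$ and vertex $v$, fix a best response $b_i(v)$ to $v_{-i}$. This covers every deterministic, stationary way of breaking ties.

Round $t$ of the *public learning process* runs as follows:

1. The rule $F$ announces $f_t$.
2. Each player $i$ draws $v=\mathrm{Round}_V(f_t)$, using fresh and independent private randomness, and plays $b_i(v)$.
3. The joint action is the outcome $X_t$.

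**Theorem 2.** *(Nash Convergence; Kakade and Foster [2004]) In the public learning process, with probability one,*

$$\frac1T\sum_{t=1}^T d(f_t,NE_\epsilon)\to0
\qquad\text{and}\qquad
d\Big(\frac1T\sum_{t=1}^T X_t,\ \mathrm{Convex}(NE_\epsilon)\Big)\to0 .$$

The original statement has $NE_{2\epsilon}$ in both places. It follows from this one because $NE_\epsilon\subset NE_{2\epsilon}$.

### 3.2 The Proof

Given the past, the joint action in round $t$ has the product distribution $\pi(f_t)$, where

$$\pi(f)[a]=\prod_{i=1}^n\ \sum_{v:\,b_i(v)=a_i}w_v(f).$$

Each factor is Lipschitz with values in $[0,1]$, so each coordinate of $\pi$ belongs to $W$. Define the residual $h(f)=\pi(f)-f$.

**Lemma 1.** *With probability one, $\frac1T\sum_{t=1}^T\|h(f_t)\|^2\to0$.*

*Proof.* We have the identity

$$\|h(f_t)\|^2=h(f_t)\cdot(X_t-f_t)\;-\;h(f_t)\cdot(X_t-\pi(f_t)).$$

Each of the finitely many coordinates of $h$ is a difference of two functions in $W$. So weak calibration makes the time average of the first term tend to $0$, for every $X$.

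The second term is at most $2$ in absolute value and has conditional mean $0$ given the past. The time average of any uniformly bounded sequence with conditional means $0$ tends to $0$ almost surely (Azuma [1967]). □

The next lemma is Kakade and Foster's observation about fixed points, with a slightly better constant.

**Lemma 2.** *If $h(f)=0$, then $f\in NE_\epsilon$.*

*Proof.* Since $f=\pi(f)$, it is a product distribution. Any action of player $i$ with positive probability equals $b_i(v)$ for some $v$ with $w_v(f)>0$, and so with $|f-v|\le\epsilon$. The gain from switching to another action $c$ is

$$g[a]=u_i(c,a_{-i})-u_i(b_i(v),a_{-i})\in[-1,1].$$

As $b_i(v)$ is a best response to $v_{-i}$, we have $g\cdot v\le0$. Therefore $g\cdot f\le g\cdot(f-v)\le\epsilon$. □

We can now prove Theorem 2. Work on the event of probability one in Lemma 1, and let $Z\subset NE_\epsilon$ be the zero set of $h$. The continuous function $\|h\|^2$ has infimum $0$ on the compact set $\Delta$, so $Z$ is nonempty and compact.

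Fix $\delta>0$. By compactness there is $\gamma>0$ such that $\|h(f)\|^2\ge\gamma$ whenever $d(f,Z)\ge\delta$. Since distances in $\Delta$ are at most $2$,

$$d(f,Z)\le\delta+\frac2\gamma\|h(f)\|^2\qquad\text{for all }f\in\Delta.$$

Average over the forecasts, apply Lemma 1, and let $\delta\to0$. This gives $\frac1T\sum_{t\le T} d(f_t,Z)\to0$, which implies the first claim.

For the second claim, let $z_t$ be a point of $Z$ nearest to $f_t$. Using the constant test function $1$,

$$\Big|\frac1T\sum_{t=1}^T X_t-\frac1T\sum_{t=1}^T z_t\Big|
\le|\mu_T(1,X,F)|+\frac1T\sum_{t=1}^T d(f_t,Z)\to0 .$$

The average of the $z_t$ lies in $\mathrm{Convex}(NE_\epsilon)$, so Theorem 2 is proved.[^2] □

## 4 A Combinatorial Calibration Algorithm

We turn to Theorem 1. For each rational point $v\in\Delta$, let $N_v$ be the least common denominator of its coordinates. Give $v$ a *deck* of $N_v$ cards, of which exactly $N_v\,v[k]$ are marked with outcome $k$, initially in increasing order. We say that $v$ *shows* the outcome on its top card. A cell is *complete* if its $m$ corners show all $m$ outcomes.

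We use the iterated barycentric subdivisions of $\Delta$, starting with $\Delta$ itself. Their vertex sets are rational and strictly increasing, and their meshes tend to $0$ (see Hatcher [2002], Section 2.1).

At time $t$, use the finest of these subdivisions whose vertices hold at most $m\sqrt t$ cards in total. There is one, since the corners of $\Delta$ hold $m$ cards in total. Let $V_t$ be its vertex set and $\epsilon_t$ its mesh. Then $V_t\subset V_{t+1}$. Also $\epsilon_t\to0$, since every subdivision eventually meets the card limit.

### 4.1 The Algorithm: Forecast a Complete Cell

At time $t$:

1. Take the first complete cell in some fixed ordering of the cells, and forecast its barycenter $f_t$.
2. After observing $X_t$, *credit* the round to the corner $v_t$ of that cell which shows $X_t$.
3. Move the top card of $v_t$ to the bottom of its deck.

No other card ever moves, even when the subdivision changes. Thus $f_t$ is determined by $X_1,\dots,X_{t-1}$.

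### 4.2 The Analysis

We first check that step 1 can be carried out.

**Lemma 3.** *(Existence) Whatever the order of the cards, some cell is complete.*

*Proof.* A vertex with $v[k]=0$ has no card marked $k$, so it cannot show $k$. This is exactly the hypothesis of the lemma of Sperner [1928], whose conclusion is that the number of complete cells is odd.

We recall the classical proof, by induction on $m$. The case $m=1$ is trivial. Call a face with $m-1$ corners a *door* if it shows $1,\dots,m-1$. A complete cell has one door, and every other cell has zero or two. An interior door belongs to two cells and a boundary door to one. So the number of complete cells has the same parity as the number of boundary doors. A boundary door lies in a face $\{p[k]=0\}$ of $\Delta$, where $k$ is never shown, and so $k=m$. The boundary doors are therefore the complete cells of the triangulated face $\{p[m]=0\}$. By induction their number is odd. □

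**Lemma 4.** *(Error Bound) For every $X$, $T$ and vertex $v$,*

$$\Big|\sum_{t\le T:\ v_t=v}(X_t-v)\Big|\le2N_v .$$

*Proof.* The outcomes credited to $v$ are its cards, in cyclic order. The $N_v$ cards sum to $N_v\,v$, so each full pass through the deck contributes $0$. Fewer than $N_v$ terms are left over, each of norm at most $2$. □

### 4.3 Completing the Proof of Theorem 1

Let $w\in W$ have Lipschitz constant $\lambda$. Since $f_t$ and $v_t$ lie in the same cell,

$$\big|w(f_t)(X_t-f_t)-w(v_t)(X_t-v_t)\big|
\le2\,|w(f_t)-w(v_t)|+|f_t-v_t|\le(2\lambda+1)\,\epsilon_t .$$

Grouping the rounds by the vertex credited and applying Lemma 4,

$$\Big|\sum_{t=1}^T w(v_t)(X_t-v_t)\Big|
=\Big|\sum_{v\in V_T}w(v)\sum_{t\le T:\ v_t=v}(X_t-v)\Big|
\le2\sum_{v\in V_T}N_v .$$

Together these give

$$\sup_X|\mu_T(w,X,F)|\le\frac2T\sum_{v\in V_T}N_v+\frac{2\lambda+1}{T}\sum_{t=1}^T\epsilon_t .\tag{1}$$

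The first term is at most $2m/\sqrt T$, and the second tends to $0$ because $\epsilon_t\to0$. This proves Theorem 1. □

**Remark.** Theorem 1 asserts no rate, but the rate implicit in the original proof also follows from (1), which holds for any triangulations with nested rational vertex sets. The edgewise subdivision of order $N$ (Edelsbrunner and Grayson [2000]) has vertex set $\Delta\cap\frac1N\mathbb Z^m$ and mesh at most $m/N$. It holds at most $N(N+1)^{m-1}$ cards. At time $t$, take $N$ to be the largest power of two with $N^{m+1}\le t$. For fixed $m$, the bound (1) is then $O\big((1+\lambda)T^{-1/(m+1)}\big)$. The same exponent comes from optimizing Kakade and Foster's bound $\sqrt{9|V|/T}+3\epsilon\lambda$ with $|V|$ of order $\epsilon^{-(m-1)}$. We do not recover the rate $T^{-1/2}$ that kernel methods attain for tests in their Hilbert space.

[^1]: Sperner's lemma has an earlier role in this area, as the source of the continuous existence argument behind the neutral measures of Levin [1976] (see Gács [2005]), a forerunner of defensive forecasting. Replacing random draws by a cyclic list at each site is the idea behind rotor walks (see Holroyd and Propp [2010]).

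[^2]: Lemma 1 holds for any Lipschitz map $\pi:\Delta\to\Delta$ when $X_t$ is drawn from $\pi(f_t)$. So Theorem 1 implies Brouwer's theorem for Lipschitz maps, which explains why an ingredient like Sperner's lemma appears in its proof. On this connection, see Foster and Hart [2018] and Hazan and Kakade [2012].

## References

E. R. Arunachaleswaran, N. Collina, A. Roth, and M. Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. arXiv:2402.11410, 2024.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

A. P. Dawid. Self-calibrating priors do not exist: Comment. *Journal of the American Statistical Association*, 80, 1985.

H. Edelsbrunner and D. R. Grayson. Edgewise subdivision of a simplex. *Discrete and Computational Geometry*, 24, 2000.

D. P. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 29, 1999.

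D. P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, 109, 2018.

D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 129, 2021.

D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 85, 1998.

P. Gács. Uniform test of algorithmic randomness over a general space. *Theoretical Computer Science*, 341, 2005.

C. Gupta and A. Ramdas. Faster online calibration without randomization: interval forecasts and the power of two choices. In *Conference on Learning Theory*, 2022.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

E. Hazan and S. M. Kakade. (Weak) calibration is computationally hard. In *Conference on Learning Theory*, 2012.

A. E. Holroyd and J. Propp. Rotor walks and Markov chains. *Contemporary Mathematics*, 520, 2010.

S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. In *Conference on Learning Theory*, 2004. Journal version in *Journal of Computer and System Sciences*, 74, 2008.

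L. A. Levin. Uniform tests of randomness. *Soviet Mathematics Doklady*, 17, 1976.

D. Oakes. Self-calibrating priors do not exist. *Journal of the American Statistical Association*, 80, 1985.

J. C. Perdomo and B. Recht. In defense of defensive forecasting. arXiv:2506.11848, 2025.

E. Sperner. Neuer Beweis für die Invarianz der Dimensionszahl und des Gebietes. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 6, 1928.

V. Vovk. Non-asymptotic calibration and resolution. *Theoretical Computer Science*, 387, 2007.

V. Vovk, I. Nouretdinov, A. Takemura, and G. Shafer. Defensive forecasting for linear protocols. In *Algorithmic Learning Theory*, 2005.
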